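# Nearly Tight Approximation Bounds for Minimum-Fuel Formation Reconfiguration with a Small Safety Margin

Claude

*Autonomous unpublished manuscript*

**This paper asks how close to the minimum total fuel a polynomial-time guidance algorithm can be guaranteed to come. There are $N$ point-mass spacecraft and no obstacles. The spacecraft must move between prescribed positions and velocities in a given time while staying a distance $R$ apart. First, the minimum fuel is shown to be NP-hard to approximate within $2^{N^c}$ for every fixed $c$, even in deep space. Next, the algorithm is compared only with plans that keep the larger distance $(1+\eta)R$. The ratio $N^{1/2-\varepsilon}$ is then NP-hard for every fixed margin $\eta$, and $N^{1-\varepsilon}$ is NP-hard when $\eta\le10^{-5}\varepsilon^2$. Finally, a randomized polynomial-time algorithm attains the ratio $O(N\log^2N)$ for every fixed $\eta>0$. It assumes unbounded thrust, and it applies in deep space and over a bounded number of revolutions in circular orbit. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best attainable exponent of $N$ tends to one as the margin tends to zero.**

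## I. Introduction

Collision avoidance is the only non-convex constraint in the standard model of formation reconfiguration. Açıkmeşe, Scharf, Murray, and Hadaegh [1] replace it by heuristically chosen separating planes and obtain a second order cone program (SOCP). They point out that this discards feasible maneuvers, and they ask for better ways to choose the planes. The question behind their request is how much fuel must be given up in exchange for a polynomial running time.

The usual guidance methods leave this question open. Mixed-integer programming [2] can take exponential time. Semidefinite relaxation [3] and sequential convex programming [4] come without a worst-case bound on the fuel ratio. The intractability result usually quoted [5] concerns one vehicle among polyhedral obstacles, and the results of [6] use obstacles with prescribed motion. Neither applies to a formation, in which every body can move out of the way.

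Approximation guarantees are known for related problems without inertia. Demaine et al. [7] approximate the completion time within a constant factor for separated discs with bounded speed. Agarwal et al. [9], building on Solomon and Halperin [8], approximate total path length within a constant factor when there is free space around the endpoints. They also rule out an approximation scheme for a restricted class of plans among obstacles. For double integrators, an analytical solution has recently been given for two robots [10]. To our knowledge, neither an approximation ratio nor a hardness of approximation was known for the total fuel of $N$ spacecraft with general boundary states.

In summary, this paper gives both, and they nearly match for small safety margins. The lower bounds apply to every polynomial-time method, and thus to every efficient rule for choosing separating planes. Their main device is a wall made of two opposing streams of coasting spacecraft, each of which holds the other in place. The algorithm makes selected spacecraft leave their reference trajectories at random times and in random directions. It avoids fast traffic and pushes slow neighbors aside. Its ratio is independent of $N$ when each spacecraft has few close approaches.

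Comparison with an optimum that has a safety margin follows [5]. Moving neighbors aside temporarily is related to the retractions of [8, 9]. The choice of separated points from lists in Section III.C is related to [11]. We use the coloring theorem of Guruswami and Lee [12] and the algorithmic local lemma of Moser and Tardos [13].

Section II states the problem and the results, Section III proves the lower bounds, Section IV presents the algorithm, and Section V concludes. Throughout, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\infty$ is the maximum norm, and $\mathrm{Var}$ denotes total variation. Auxiliary symbols are local to the construction in which they appear.

## II. Formation Reconfiguration with a Fuel Guarantee

### A. Formulation of the Problem

Spacecraft $i=1,\dots,N$, where $N\ge2$, has state $x_i=(r_i,\dot r_i)\in\mathbb R^6$. Its dynamics $\dot x_i=Ax_i+Bu_i$ are those of [1]:

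$$
\ddot r_i=\omega^2\begin{bmatrix}3&0&0\\0&0&0\\0&0&-1\end{bmatrix}r_i+2\omega\begin{bmatrix}0&1&0\\-1&0&0\\0&0&0\end{bmatrix}\dot r_i+u_i. \tag{1}
$$

Deep space is the case $\omega=0$. An instance consists of $\omega$, a maneuver time $T$, a distance $R$, and all initial and final states. These data are rational.

A *plan* is a set of integrable controls that meets the boundary states. It has *separation* $\rho$ if $\|r_i(t)-r_j(t)\|\ge\rho$ for all $t$ and all $i\ne j$. The fuel of spacecraft $i$ is $F_i=\int\|u_i\|\,dt$.

**Problem 1** *Find* $\mathrm{OPT}(\rho)$, *the infimum of* $\sum_iF_i$ *over the plans with separation* $\rho$.

A planner has *ratio $\alpha$ with margin $\eta$* if, whenever $\mathrm{OPT}((1+\eta)R)$ is finite, it returns a plan with separation $R$ together with a bound on its total fuel that is at most $\alpha\,\mathrm{OPT}((1+\eta)R)$. Thrust bounds are discussed in Remark 1.

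The *reference trajectory* $q_i$ is the position history that meets the boundary states of spacecraft $i$ and minimizes $\int\|u_i\|^2dt$, with collisions ignored. Put $q_{ij}=q_j-q_i$. An instance has *congestion* $\Delta$ if, for each $i$, at most $\Delta$ indices $j\ne i$ satisfy $\min_t\|q_{ij}(t)\|\le\Delta^{2/3}R$.

### B. Main Results

Call the factor $\alpha$ *NP-hard with margin $\eta$* if, given an instance and a number $F_0>0$, it is NP-hard to distinguish between

$$
\mathrm{OPT}((1+\eta)R)\le F_0\qquad\text{and}\qquad \mathrm{OPT}(R)>\alpha F_0 .
$$

A planner with ratio $\alpha$ and margin $\eta$ makes this distinction.

**Theorem 1** *For every fixed integer $c\ge1$, the factor $2^{N^c}$ is NP-hard with margin $0$.* ◇

**Theorem 2** *Fix $0<\varepsilon<1/2$ and a rational $\eta>0$.*

*(a) The factor $N^{1/2-\varepsilon}$ is NP-hard with margin $\eta$.*

*(b) If $\eta\le10^{-5}\varepsilon^2$, the factor $N^{1-\varepsilon}$ is NP-hard with margin $\eta$.*

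*Both statements hold for data whose numerators and denominators are polynomially bounded in $N$.* ◇

Both theorems are proved in deep space, for instances in which the spacecraft are at least $NR$ apart at the initial and final times.

**Theorem 3** *Fix $\eta>0$ and $\Omega\ge0$. There are constants $C,\Delta_0$ and a randomized algorithm with polynomial expected running time that has the following property. Given an instance with $\omega T\le\Omega$ whose spacecraft are at least $(1+\eta)R$ apart at the initial and final times, it always returns a plan with separation $R$ and*

$$
\sum_iF_i\le C\,N\log^2N\cdot\mathrm{OPT}((1+\eta)R).
$$

*If the instance has congestion $\Delta$ for a given integer $\Delta\in[\Delta_0,N]$, then $N$ may be replaced by $\Delta$ in this bound.* ◇

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best exponent of $N$ attainable with margin $\eta$ therefore lies between $\max\{1/2,\,1-O(\sqrt\eta)\}$ and $1$.

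## III. Limits of Polynomial-Time Guidance

### A. Fast Encounters

In this section $\omega=0$ and time runs over $[-1,1]$. An instance is specified by coasting lines

$$
q_i(t)=(\xi_i(t),p_i(t))\in\mathbb R\times\mathbb R^2,
$$

whose states at $t=\pm1$ are the boundary states. We call $\xi_i$ the axial coordinate and $p_i$ the transverse position.

In any plan, $r_i-q_i$ and its derivative vanish at both ends. Hence

$$
\|\dot r_i-\dot q_i\|\le F_i,\qquad\|r_i-q_i\|\le F_i. \tag{2}
$$

Let $y_i$ be the transverse part of $r_i-q_i$. A spacecraft can *hold an offset* $y$ during $[-1/2,1/2]$ with fuel $16\|y\|$, by using four burns of duration $1/4$ and magnitude $16\|y\|$.

The following lemma turns a fast encounter into a planar constraint.

**Lemma 1** *Consider a plan with separation $R$ and total fuel at most $F$. Suppose that*

$$
|\xi_i(t^*)-\xi_j(t^*)|\le D,\qquad|\dot\xi_i-\dot\xi_j|\ge V,\qquad\|\dot p_i-\dot p_j\|\le\nu .
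$$

*Put $\theta=(D+F)/V$. If $|t^*|+\theta\le1$, then*

$$
\|(p_i+y_i-p_j-y_j)(t^*)\|\ge R-(\nu+F)\theta. \qquad ◇
$$

**Proof:** At the times $t^*\pm\theta$, the difference $\xi_i-\xi_j$ has opposite signs and magnitude at least $F$. By (2), the actual axial coordinates agree at some time in between. At that time the transverse distance is at least $R$. This distance changes at a rate of at most $\nu+F$. ■

### B. Proof of Theorem 1

We reduce from 3-SAT. Let $R=1$ and $\mu=2^{-6N^c}$, where $N$ is the number of spacecraft constructed below. We may assume that $N$ is large.

**A planar system.** We introduce *nodes* $a$ with unknown points $y_a\in\mathbb R^2$, including a base node $o$. Write $y_a-y_o=\mu(X_a,Y_a)$. Each variable has a *triple* of nodes $a^0,a^+,a^-$, where $a^\pm$ represent its two literals. We require

$$
X_{a^0}=0,\qquad X_{a^+}+X_{a^-}\le0,\qquad X_a+X_b+X_d\ge-1, \tag{3}
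$$

the last for each clause with literal nodes $a,b,d$.

To represent a sum $X_a+X_b$, add four new nodes, here numbered 1 to 4, and require

$$
\begin{aligned}
Y_1&=0, & X_1&=X_b,\\
X_2&=0, & 3X_2+4Y_2&=3X_1+4Y_1,\\
X_3&=X_a, & Y_3&=Y_2,\\
Y_4&=0, & 3X_4+4Y_4&=3X_3+4Y_3.
\end{aligned}
$$

These equations give $X_4=X_a+X_b$. Thus (3) is expressed by conditions of the form

$$
n^T(y_a-y_b)\ge-\beta\mu,\qquad n\in\{\pm(1,0),\pm(0,1),\pm(3/5,4/5)\},\quad\beta\in\{0,1\}. \tag{4}
$$

No condition (4) joins two nodes of one triple. If the conditions (4) hold with error $\delta$, then (3) holds with error $O(\delta/\mu)$.

**Prescribed encounters.** Use one spacecraft for each node and one *connector* $e$ for each condition (4). For certain pairs, we prescribe that $p_i-p_j=(1+\mu^3)m_{ij}$ at the time when $\xi_i=\xi_j$. These pairs and their vectors are

$$
m_{ae}=n,\qquad m_{eb}=(1+\beta\mu)n,\qquad m_{a^0a^+}=m_{a^+a^-}=m_{a^-a^0}=(0,\,1-\mu^2/2). \tag{5}
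$$

Every other pair is to have $\|p_i-p_j\|\ge3$ at that time.

To realize this, number the spacecraft and put $\lambda_i=2^i$ and $s=Qt$, with $Q$ chosen below. Let $\xi_i=Q(\lambda_is-\lambda_i^2)$. The pair $i,j$ crosses at $s_{ij}=\lambda_i+\lambda_j$, and these values are distinct.

Process the nodes first and the connectors afterward. Each spacecraft then has at most two prescriptions involving earlier ones. Interpolation therefore gives affine functions $p_i^0(s)$ that meet all prescriptions.

Next, call each triple, and each remaining node, a *cluster*. Give each cluster an arbitrary scalar affine function of $s$, and let $P_a$ be the function of the cluster of $a$. For a connector $e$ of $a,b$, let $P_e$ be the affine function that agrees with $P_a$ at $s_{ea}$ and with $P_b$ at $s_{eb}$. Then $p_i=p_i^0+(P_i,0)$ still meets all prescriptions.

For an unprescribed pair, $(P_i-P_j)(s_{ij})$ is a linear form in the coefficients of the cluster functions. We claim that this form is nonzero. For two nodes this is clear, since they lie in different clusters. For a connector $e$ of $a,b$ and any $j\notin\{a,b,e\}$,

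$$
P_e(s_{ej})=\alpha P_a(s_{ea})+(1-\alpha)P_b(s_{eb}),\qquad\alpha=\frac{\lambda_j-\lambda_b}{\lambda_a-\lambda_b}\notin\{0,1\}.
$$

If $j$ is a node, one of $a,b$ lies outside its cluster, and the corresponding term does not cancel. If $j$ is a connector, then $P_j(s_{ej})$ evaluates the function $P_a$ at most once, at a point other than $s_{ea}$. The first term therefore does not cancel. This proves the claim.

Take the coefficients to be $Z,Z^2,Z^3,\dots$. Each form becomes a nonconstant polynomial in $Z$ whose rational coefficients have polynomial bit length. An integer $Z$ of polynomial bit length thus makes all unprescribed distances at least 3.

Finally, let $S\ge1$ be an integer bounding all the slopes $\|dp_i/ds\|$, and put $Q=2^{N+4}S\mu^{-4}$. All crossings occur at times $|t|\le\mu^4$. At $t=\pm1$, the spacecraft are more than $N$ apart.

**Satisfiable formulas.** Put $y_o=y_{a^0}=0$. Give true literals the point $(\mu,0)$ and false literals the point $(-\mu,0)$. Solve for the auxiliary nodes, and put $y_e=y_a$ for each connector $e$ of $a,b$. All these offsets have norm at most $4\mu$. By (4) and (5), every prescribed pair satisfies

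$$
\|(1+\mu^3)m_{ij}+y_i-y_j\|\ge1+\mu^3/3.
$$

Let each spacecraft hold its offset. A pair is axially closer than 1 only when $|s-s_{ij}|<1/Q$. During that time, $p_i-p_j$ is within $\mu^4$ of its value at the crossing. The plan therefore has separation 1, and its fuel is at most $F_0=64N\mu$.

**The converse.** Suppose that a plan has separation 1 and fuel at most $F=\mu^{2/3}$. Write $y_i=y_i(0)$. By Lemma 1 and (2), every prescribed pair satisfies

$$
\|m_{ij}+y_i-y_j\|\ge1-O(\mu^3),\qquad\|y_i-y_j\|\le F.
$$

Squaring the two inequalities of a connector gives

$$
n^T(y_a-y_e)\ge-O(F^2),\qquad n^T(y_e-y_b)+\beta\mu\ge-O(F^2).
$$

Their sum is (4) with error $O(\mu^{4/3})$. Hence (3) holds with error $o(1)$.

The three cyclic differences of the second coordinates in a triple sum to zero, so one of them lies in $[-F,0]$. For that pair,

$$
\mu^2(X_i-X_j)^2\ge1-O(\mu^3)-(1-\mu^2/2)^2=\mu^2(1-o(1)).
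$$

If both $X_{a^+}$ and $X_{a^-}$ exceeded $-0.4$, then (3) would put all three values of the triple in $[-0.4,\,0.4+o(1)]$, a contradiction. So the literals with $X>-0.4$ are consistent. By (3), each clause contains one of them, and the formula is satisfiable.

Since $F/F_0=2^{2N^c}/(64N)>2^{N^c}$, the theorem follows. ■

### C. Proof of Theorem 2

We use the following consequence of the main theorem of [12]. *For each fixed $k\ge2$, it is NP-hard to distinguish hypergraphs that have a $k$-coloring in which every edge contains all $k$ colors from hypergraphs in which every $k$-coloring has a monochromatic edge.*

Put $R=1/(1+\eta)$, and fix the constants

$$
k=\lfloor(13/R)^2\rfloor+1,\qquad\kappa=\frac1{\lceil10/R\rceil},\qquad m=\lceil12/\varepsilon\rceil,\qquad\gamma=\frac1{144m^2}.
$$

Take a hypergraph with vertices in $\{1,\dots,K\}$ and at most $K/k$ edges. We may assume that $K$ is large in terms of these constants. Put $M=K^m$ and $n=K+1$. The *spot* of vertex $v$ is the transverse point $(v,0)$.

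**The instance.** There are three kinds of spacecraft. In the formulas below, $N$ is their total number, $i\le N$ is the index of the spacecraft being described, and $Q=N^3$.

1. *Selectors.* There is one selector for each pair of a color $g\in\{1,\dots,k\}$ and an edge. Number the selectors by $c\le K$, and put
$$
\xi=Q^5gt+Q^4c,\qquad p=0.
$$

2. *Screens.* For each selector $c$, consider the points $z\in\kappa\mathbb Z^2$ with $\|z\|_\infty\le n+m$ that are at distance at least 2 from all spots of its edge. For each such point there are $M$ spacecraft with
$$
\xi=Q^6t+Q^4c+iN,\qquad p=z+(Q^4t,0).
$$

3. *Wall.* For each *site* $w$ and each integer $l$ with $|l|\le(2m+2)M$, there is a member $(w,l)$ with
$$
\xi=\sigma_wQ^6(t-t_l)+iN,\qquad p=w,\qquad t_l=\frac{l+1/4}{M}.
$$
In case (a), the sites are the points $w\in\kappa\mathbb Z^2$ with $\|w\|_\infty=n+m$, and $\sigma_w=1$. In case (b), they are the points $w\in\mathbb Z^2$ with $n\le\|w\|_\infty\le n+2m$, and $\sigma_w=(-1)^{w_1+w_2}$.

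Thus $M\le N=O(K^{m+3})$, and the data are polynomially bounded. The wall will confine the selectors, and each screen will force its selector to choose a vertex.

**A cheap plan.** Suppose that some coloring gives every edge all $k$ colors. Let each selector hold the spot of a vertex of its own color in its own edge, and let all other spacecraft coast. The fuel is at most $F_0=16K^2$. The separation is at least 1 for the following reasons.

- Two screen members, two wall members of equal sign, or two selectors of equal color have a constant axial distance of at least $N$.
- Wall members of opposite signs have transverse distance at least 1. So do a wall member and a selector.
- Selectors of different colors occupy different spots for $|t|\le1/2$. At other times they are axially far apart.
- For $|t|>Q^{-3}$, a screen member is transversely more than $N$ from every selector and wall member.
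- For $|t|\le Q^{-3}$, a member of screen $c$ has axial coordinate within $2Q^3$ of $Q^4c$. Selector $c'$ is within $kQ^2$ of $Q^4c'$, and wall members have $|\xi|\ge Q^5$. So only selector $c$ can be near it. Their axial distance is below 1 only if $|t|\le Q^{-5}$, and then their transverse distance is at least $2-1/Q$.

The numbers $t_l$ and $(t_l+t_{l'})/2$ differ from $\pm1$ by at least $1/(4M)$. With the estimates above, this shows that all spacecraft are at least $N$ apart at $t=\pm1$.

**Constraints on any cheap plan.** Now consider a plan with separation $R$ and total fuel at most

$$
F=R\sqrt M/10\quad\text{in case (a)},\qquad F=\gamma M/K\quad\text{in case (b)}.
$$

Lemma 1 applies to the following encounters whenever $t^*\in[-1,1]$.

| Pair | $t^*$ | $D$ | $V$ | $\nu$ |
|---|---|---|---|---|
| Wall members of opposite signs | $(t_l+t_{l'})/2$ | $N^2$ | $2Q^6$ | $0$ |
| A selector and a wall member | $t_l$ | $3kQ^5$ | $Q^6/2$ | $0$ |
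| A selector and a member of its screen | $0$ | $N^2$ | $Q^6/2$ | $Q^4$ |
| Selectors of different colors | their axial crossing | $0$ | $Q^5$ | $0$ |

Since $F\le N$, in every row

$$
\text{the transverse distance at }t^*\text{ is at least }R-O(1/N). \tag{6}
$$

In the last row $|t^*|\le K/Q$, so by (2) the same bound holds at $t=0$. In case (b) we have $\eta\le\gamma/2$, so the bound in (6) is at least $1-\gamma$.

**Lemma 2** *In such a plan, every selector $c$ satisfies $\|y_c(t)\|_\infty<n+m$ at all times.* ◇

**Proof:** *Case (a).* A selector that reaches $\|y\|_\infty=n+m$ is then within $\kappa/2$ of a site. By (2), it has been within $R/4$ of that site for a time of at least $R/(5F)=2/\sqrt M$. This interval contains at least $\sqrt M$ of the times $t_l$. By (6) and (2), each of the corresponding wall members uses fuel at least $R/2$. Their total fuel exceeds $F$, a contradiction.

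*Case (b).* Put $a_h=3(m+1-h)\gamma$ for $0\le h\le m$, so that $(2a_0)^2\le\gamma$. Call a wall member $i=(w,l)$ *displaced at level $h$* if

$$
\big|\|w\|_\infty-n-m\big|\le h,\qquad|t_l|\le2h+1,\qquad\max_t\|y_i(t)\|_\infty\ge a_h.
$$

We claim that if $i$ is displaced at a level $h<m$, then some member $j$ is displaced at level $h+1$ and has $F_j\le F_i/K$.

By (2), there is a time interval of length at least $\gamma/F_i$ on which

$$
a_h-\gamma\le\|y_i\|_\infty\le a_h.
$$

The times $(t_l+t_{l'})/2$, $l'\in\mathbb Z$, have spacing $1/(2M)$. Since $\gamma M/F_i\ge1$, the interval contains at least $\gamma M/F_i$ of them.

At each such time, choose a signed coordinate vector $e$ with $e^Ty_i=\|y_i\|_\infty$. The member $j=(w+e,l')$ exists, because $h<m$ and $|t_{l'}|\le|t_l|+2$. It has the sign opposite to that of $i$.

Suppose that $\|y_j\|_\infty<a_{h+1}$ at this time. Then $e+y_j-y_i$ has its component along $e$ in $(0,1-2\gamma)$, and its other component has magnitude at most $2a_0$. Its squared norm is at most

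$$
(1-2\gamma)^2+\gamma<(1-\gamma)^2,
$$

which contradicts (6).

Distinct times give distinct indices $l'$. Hence at least $\gamma M/F_i$ members are displaced at level $h+1$. One of them uses fuel at most $FF_i/(\gamma M)=F_i/K$, which proves the claim.

A member displaced at level 0 would now give a member displaced at level $m$ with fuel at most $F/K^m=\gamma/K<a_m$. This contradicts (2), so no member is displaced at level 0.

A selector that reaches $\|y\|_\infty=n+m$ is then within $1/2$ of a site $w$ with $\|w\|_\infty=n+m$. It has been within $3/4$ of $w$ for a time of at least $1/(4F)\ge1/M$, and hence at some time $t_l$. At that time, its transverse distance from $(w,l)$ is at most $3/4+2a_0<1-\gamma$. This contradicts (6). ■

**Recovering a coloring.** At $t=0$, each selector is within distance 3 of a spot of its edge. Otherwise, by Lemma 2, the nearest point of $\kappa\mathbb Z^2$ would belong to its screen. One of the $M$ spacecraft assigned to that point uses fuel at most $F/M=o(1)$. Its transverse distance from the selector would be at most $\kappa+o(1)$, contrary to (6).

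For each selector, choose a vertex with such a spot. No vertex is chosen by selectors of all $k$ colors. Indeed, these selectors would give $k$ points with mutual distances at least $R/2$ in a disc of radius 3, and comparing areas would give $k\le(13/R)^2$.

Give each vertex a color whose selectors did not choose it. For every color $g$, each edge contains a vertex chosen by a selector of color $g$, and that vertex is not colored $g$. Thus no edge is monochromatic.

Consequently, $\mathrm{OPT}(R)\ge F$ whenever every $k$-coloring has a monochromatic edge. The ratio $F/F_0$ has order $K^{m/2-2}$ in case (a) and $K^{m-3}$ in case (b). Since $\varepsilon m\ge12$,

$$
N^{1/2-\varepsilon}=O(K^{m/2-10}),\qquad N^{1-\varepsilon}=O(K^{m-9}).
$$

This proves both statements. ■

**Remark 1** The cheap plan has thrust at most $16K$, and its controls are constant on eight equal time steps. Theorem 2 therefore persists under a common thrust bound and under the zero-order hold used in [1].

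With individual thrust bounds, as allowed in [1], feasibility itself is NP-hard for every fixed margin. Give the selectors the bound $16K$ and all other spacecraft the bound $1/N$. Every admissible plan then uses less fuel than $F$. So Theorem 3 cannot be extended to arbitrary thrust bounds unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Theorem 2(b) also holds for the total energy $\sum_i\int\|u_i\|^2dt$. The cheap plan has energy $O(K^3)$. By the Cauchy–Schwarz inequality, fuel at least $F$ requires energy at least $F^2/(2N)$, which is at least a constant times $K^{m-5}$. ◇

## IV. Reconfiguration Algorithm

Scale so that $R=1$ and the time interval is $[0,1]$. Decreasing $\eta$ if necessary, assume that it is rational and at most 1. In this section, implied constants depend only on $\eta$ and $\Omega$. Put $\bar t=\min(t,1-t)$.

Every instance has congestion $\max(N,\Delta_0)$. It therefore suffices to prove the bound in terms of a congestion $\Delta\ge\Delta_0$.

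### A. Selection of the Maneuvering Spacecraft

**Lemma 3** *The reference trajectories have the following properties.*

*(a) For any plan, the fuel of $q_i$ is $O(F_i)$, and $\|r_i(t)-q_i(t)\|=O(F_i\bar t)$.*

*(b) For $\ell\ge1$, the length traveled by $q_{ij}$ while $\|q_{ij}\|\le\ell$ is $O(\ell)$.*

*(c) If $\ell\ge1$ and $\|q_{ij}\|\le\ell$ on an interval of length $d$, then $\|\dot q_{ij}\|=O(\ell/d)$ and $\|\ddot q_{ij}\|=O(\ell/d^2)$ on that interval.* ◇

**Proof:** The vector $b_i=x_i(1)-e^Ax_i(0)$ has norm $O(F_i)$. The control of $q_i$ is $B^Te^{A^T(1-t)}W^{-1}b_i$, where the controllability Gramian $W$ is uniformly positive definite for $0\le\omega\le\Omega$. This gives the fuel bound. The difference $r_i-q_i$ has zero boundary states and fuel $O(F_i)$. Its speed is therefore $O(F_i)$, which proves (a).

The state and costate obey a linear system of order 12. By the Cayley–Hamilton theorem, each coordinate of $q_{ij}$ and of $\dot q_{ij}$ solves a monic scalar equation of order 12 with bounded constant coefficients.

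Suppose that a solution $\phi$ has 12 zeros in an interval of length $d$. By Rolle's theorem, on this interval

$$
\sup|\phi^{(a)}|\le d^{12-a}\sup|\phi^{(12)}|,\qquad a=0,\dots,11.
$$

For $d$ below a constant, the equation then forces $\phi=0$. Each coordinate of $q_{ij}$ therefore has $O(1)$ monotone pieces, which proves (b).

For (c), rescale the interval to unit length. The coefficients of the equation remain in a fixed compact set. For initial data of unit norm, $\sup|\phi|$ is positive and depends continuously on the data and the coefficients. By compactness, $\sup|\phi'|$ and $\sup|\phi''|$ are $O(\sup|\phi|)$. Scaling back gives (c). ■

Call a pair *conflicting* if $\|q_{ij}(t)\|\le1+\eta/2$ at some time. Let $\theta_{ij}>0$ be the least value of $\bar t$ at such a time. Solve the linear program

$$
\min\sum_if_i\quad\text{subject to}\quad f_i\ge0,\quad f_i+f_j\ge1/\theta_{ij}\ \text{ for all conflicting pairs}. \tag{7}
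$$

By Lemma 3(a), any plan with separation $1+\eta$ satisfies $\eta/2\le O(\theta_{ij})(F_i+F_j)$. A constant multiple of its fuel vector is thus feasible in (7), and

$$
\sum_if_i=O(\mathrm{OPT}(1+\eta)). \tag{8}
$$

Call $i$ *active* if $f_i\ge1$, and in that case put $\tau_i=1/(8f_i)$. Call $i$ *protected* at time $t$ if it is inactive or if $\bar t\le3\tau_i$. Then

$$
\|q_{ij}(t)\|>1+\eta/2\quad\text{whenever }i\text{ and }j\text{ are both protected}. \tag{9}
$$

Otherwise one of them, say $i$, would have $f_i\ge1/(2\bar t)\ge1$. It would then be active with $\bar t\ge4\tau_i$.

### B. Random Detours

Let $M=4^k$ be the least power of 4 that is at least $C_2\Delta\log\Delta$, where the constant $C_2$ is chosen below. Let $H$ be the piecewise linear function with nodes

$$
H(0)=0,\qquad H(4^m/M)=2^m\quad(m=0,\dots,k),
$$

extended by constants outside $[0,1]$.

A *detour* for an active spacecraft $i$ consists of a time $s_i\in[\tau_i,2\tau_i]$ and a vector $e_i$ with $\|e_i\|\le\eta/4$. It defines

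$$
h_i(t)=H\!\left(\frac{\bar t-s_i}{\tau_i}\right),\qquad z_i=q_i+h_ie_i.
$$

A spacecraft $i$ is *away* if it is active and $\bar t\ge s_i$. Otherwise it is *parked*.

The away interval consists of $k+1$ outbound *stages*, a *cruise* on which $h_i=\sqrt M$, and $k+1$ inbound stages. Stage $m$ has *scale* $\ell=2^m$. On it, $h_i$ is affine, with values in $[\ell/2,\ell]$ if $m\ge1$ and in $[0,1]$ if $m=0$. Its duration $d$ satisfies

$$
\tfrac34\tau_i\ell^2/M\le d\le\tau_i\ell^2/M. \tag{10}
$$

A spacecraft that is parked or in a stage is protected.

An away spacecraft pushes parked ones radially outward. Put $L=36/\eta$, and define

$$
\psi(\rho)=2\max(0,1-\rho/L)^3,\qquad G(x)=\psi(\|x\|)\frac{x}{\|x\|},
$$

$$
\chi_i=\min(1,h_i),\qquad w_{ij}=\chi_i\,G(q_j-z_i),
$$

with $w_{ij}=0$ while $i$ is parked. The resulting trajectories are

$$
r_j=\begin{cases}z_j,& j\text{ away},\\[2pt] q_j+\sum_{i\ \mathrm{away}}w_{ij},& j\text{ parked}.\end{cases} \tag{11}
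$$

Consider a stage $I$ of spacecraft $i$ with scale $\ell$. Call $j\ne i$ *slow on $I$* if $\|q_{ij}\|\le2(L+\ell)$ throughout $I$. Let $I_j$ be the part of $I$ on which $j$ is protected. The cost of the pushes is measured by

$$
P_i=\sum_I\ \sum_{j\text{ slow on }I}\Bigg(\int_{I_j}\|\ddot w_{ij}\|\,dt+\sum_{t\in\partial I\cap I_j}\|\dot w_{ij}(t)\|\Bigg), \tag{12}
$$

where derivatives are taken from within $I$. This quantity depends on the detour of $i$ alone.

**Procedure 1** Draw $s_i$ and $e_i$ independently and uniformly. Repeat until the following conditions hold, where the constant $C_1$ is chosen in Lemma 6.

1. During the cruise, $\|q_j-z_i\|>L$ for all $j\ne i$.
2. On each stage $I$, $\|q_j-z_i\|>L$ for every $j\ne i$ that is not slow on $I$.
3. For each stage $I$ and each $j$ slow on $I$, $\|q_j-z_i\|\ge1/M$ on $I_j$.
4. $P_i\le C_1kM/\tau_i$. □

Two detours *clash* if $\|z_i-z_j\|\le3L$ at some time when both spacecraft are away.

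**Algorithm 1**

1. *Compute the reference trajectories and solve (7).*
2. *Run Procedure 1 for every active spacecraft.*
3. *While two detours clash, run Procedure 1 again for both.*
4. *Form (11). Replace each deviation $r_j-q_j$ by its moving average over a short window, and obtain the controls from (1).*

### C. Analysis of the Algorithm

**Lemma 4** *If Algorithm 1 terminates, its plan has separation 1 and fuel $O(kM)\,\mathrm{OPT}(1+\eta)$.* ◇

**Proof:** We first show that (11) has separation $1+\eta/4$. Fix a time. The away spacecraft are more than $3L$ apart, so the balls of radius $L$ around them are more than $L$ apart.

For $0\le\chi\le1$, the radial map $\Phi(x)=x+\chi G(x)$ has profile $\varphi(\rho)=\rho+\chi\psi(\rho)$. This profile satisfies

$$
\varphi(\rho)\ge\rho,\qquad\varphi'\ge1-\eta/6,\qquad\varphi(\rho)=\rho\ \text{ for }\rho\ge L.
$$

For unit vectors $v,v'$, it follows that

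$$
\begin{aligned}
\|\Phi(\rho v)-\Phi(\rho'v')\|^2&=(\varphi(\rho)-\varphi(\rho'))^2+\varphi(\rho)\varphi(\rho')\|v-v'\|^2\\
&\ge(1-\eta/6)^2\|\rho v-\rho'v'\|^2.
\end{aligned}
$$

By conditions 1 to 3, no parked spacecraft has its reference position at the center of a ball. A pushed spacecraft stays in its ball, so parked spacecraft in different balls remain far apart. Any other two parked spacecraft are either unmoved or moved by a single radial map. By (9), their distance is at least

$$
(1-\eta/6)(1+\eta/2)\ge1+\eta/4.
$$

Now let $j$ be parked in the ball of $i$. If $\chi_i=1$, their distance is at least $\varphi(0)=2$. If $\chi_i<1$, then $i$ is in stage 0 and is protected. By (9), their distance before the push is at least $1+\eta/4$, and the push does not decrease it.

Next put $y_j=r_j-q_j$. At the times with $\bar t=s_j$, spacecraft $j$ is away and $z_j=q_j$. Since there is no clash, all pushes on $j$ vanish near these times. Thus switching between the two cases of (11) creates no jump in a push or in its derivative.

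By conditions 1 and 2, spacecraft $i$ pushes only during its stages, and it pushes only slow spacecraft. Hence each $y_j$ is continuous, and

$$
\sum_j\mathrm{Var}(\dot y_j)\le\sum_{i\text{ active}}\big(\mathrm{Var}(\dot h_i)+P_i\big)=O(kM)\sum_if_i. \tag{13}
$$

Here $\mathrm{Var}(\dot h_i)=O(M/\tau_i)$, because the slopes of $H$ decrease from $M$ to 0.

The $y_j$ are Lipschitz and vanish near $t=0$ and $t=1$. A sufficiently short averaging window preserves the boundary states and moves each spacecraft by at most $\eta/10$. The averaged deviation has an integrable second derivative with $L^1$ norm at most $\mathrm{Var}(\dot y_j)$. Its size and its speed are bounded by the same quantity. By (1), it adds $O(\mathrm{Var}(\dot y_j))$ to the fuel. Lemma 3(a), (8), and (13) complete the proof. ■

It remains to prove fast termination. The next lemma bounds the probability that a detour passes close to a given curve.

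**Lemma 5** *Let $\ell\ge1$. On a time interval, let $h$ be continuous, piecewise linear, and monotone, with values in $[\ell/2,\ell]$. Let $x=q_{ij}+b$, where $b$ is a continuous piecewise linear curve whose norm and length are at most $\ell$. If $e$ is uniform in the ball of radius $\eta/4$, then for every $\beta>0$,*

$$
\Pr\Big(\min_t\|x(t)-h(t)e\|\le\beta\Big)=O(\beta^2/\ell^2). \qquad ◇
$$

**Proof:** Put $\rho=2\beta/\ell$. We may assume that $\rho\le1$. The event implies that $e$ is within $\rho$ of a point of the curve $\Gamma=x/h$, and this point has norm at most 2.

While $\|\Gamma\|\le3$, we have

$$
\|q_{ij}\|\le4\ell,\qquad\|\dot\Gamma\|\le(\|\dot x\|+3|\dot h|)/h.
$$

By Lemma 3(b), this part of $\Gamma$ has length $O(1)$.

Take a maximal $\rho$-separated set of points of $\Gamma$ with norm at most 2. If it has more than one point, the curve travels a length of at least $\rho/2$ inside each of the disjoint open balls of radius $\rho/2$ around them. The set therefore has $O(1/\rho)$ points. The balls of radius $2\rho$ around these points cover the event and have total volume $O(\rho^2)$. ■

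**Lemma 6** *For suitable $C_1,C_2,\Delta_0$, a draw in Procedure 1 is accepted with probability at least $1/2$. Two independently accepted detours clash with probability at most $1/(6\Delta)$. Each spacecraft can clash with at most $\Delta$ others.* ◇

**Proof:** The implied constants below do not depend on $C_1$ or $C_2$. Given $C_2$, take $\Delta_0$ so large that $2\sqrt M+3L\le\Delta^{2/3}-1$ for all $\Delta\ge\Delta_0$. Then $k=O(\log\Delta)$. For each $i$, only the at most $\Delta$ spacecraft counted by the congestion can affect any of the tests.

*Condition 1.* By Lemma 5 with $\ell=\sqrt M$, the failure probability is $O(\Delta/M)$.

*Condition 2.* Fix $j$ and a stage $I$ of scale $\ell$. Failure requires

$$
\min_I\|q_{ij}\|\le L+\ell,\qquad\max_I\|q_{ij}\|>2(L+\ell). \tag{14}
$$

This event depends only on $s_i$. It implies that, during $I$, the curve $q_{ij}$ travels a length of at least $\ell$ inside the ball of radius $2(L+\ell)$.

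By (10), a given time belongs to $I$ with probability at most $\ell^2/M$. Lemma 3(b) and Markov's inequality therefore give (14) probability $O(\ell^2/M)$. Given $s_i$, the probability of an approach within $L$ is $O(\ell^{-2})$. This follows from Lemma 5, and it is trivial in stage 0. Summing over $j$ and the stages gives the failure probability $O(\Delta k/M)$.

*Condition 3.* Fix $s_i$ and a stage $I$. All $j$ with $I_j\ne\emptyset$ are protected at the endpoint of $I$ where $\bar t$ is least. By (9) and a volume comparison, only $O(\ell^3)$ of them are slow on $I$.

In stage 0, (9) gives $\|q_j-z_i\|\ge1$ on $I_j$. In the other stages, Lemma 5 bounds the total failure probability by

$$
\sum_IO(\ell^3M^{-2}\ell^{-2})=O(M^{-3/2}).
$$

*Condition 4.* Keep $s_i$ fixed. Let $j$ be slow on a stage of scale $\ell$ and duration $d$, and put $x=q_j-z_i$. By Lemma 3(c),

$$
\|\dot x\|=O(\ell/d),\qquad\|\ddot x\|=O(\ell/d^2).
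$$

In stage 0, we have $\|x\|\ge1$ on $I_j$, and $\chi_i$ is affine with slope $\pm1/d$. The $O(1)$ relevant spacecraft contribute $O(1/d)=O(M/\tau_i)$ to (12).

In the other stages, $w_{ij}=G(x)$. The first and second derivatives of $G$ are $O(\|x\|^{-1})$ and $O(\|x\|^{-2})$, and they vanish for $\|x\|\ge L$. Both are therefore integrable over $\mathbb R^3$. At each fixed time, $x$ has probability density $O(\ell^{-3})$. The chain rule gives

$$
\mathbb E\|\dot w_{ij}\|=O(\ell^{-2}d^{-1}),\qquad\mathbb E\|\ddot w_{ij}\|=O(\ell^{-1}d^{-2}).
$$

The $O(\ell^3)$ relevant spacecraft thus contribute $O(\ell^2/d)=O(M/\tau_i)$ in expectation. Hence $\mathbb EP_i=O(kM/\tau_i)$. For large $C_1$, condition 4 fails with probability at most $1/4$.

For large $C_2$, conditions 1 to 3 together fail with probability at most $1/4$. This proves the first assertion.

*Clashes.* First consider two unconditioned draws. Up to a factor of 4, it suffices to treat clashes at times $t\le1/2$ with $h_j(t)\le h_i(t)$.

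For clashes with $h_i\ge\sqrt M/2$, condition on $s_i,s_j,e_j$. Lemma 5 with $b=h_je_j$ and $\ell=\sqrt M$ gives probability $O(1/M)$.

Any other clash occurs in a stage of $i$ with scale $\ell<\sqrt M$. At that time,

$$
0\le t-s_i\le\tau_i\ell^2/M,\qquad0\le t-s_j\le\tau_j\ell^2/M.
$$

Therefore $|s_i-s_j|\le\max(\tau_i,\tau_j)\ell^2/M$, which has probability at most $2\ell^2/M$.

Condition on $s_i,s_j,e_j$, and apply Lemma 5 on the subinterval of the stage where $j$ is away and $h_j\le\ell$. The conditional probability of a clash is $O(\ell^{-2})$, a bound that is again trivial in stage 0. Each stage thus contributes $O(1/M)$, and the total is $O(k/M)$.

Conditioning both draws on acceptance multiplies this bound by at most 4. For large $C_2$, the result is at most $1/(6\Delta)$. ■

**Proof of Theorem 3:** We use the symmetric form of the theorem of Moser and Tardos [13]. Consider finitely many bad events determined by independent variables. Suppose that each has probability at most $p$ and shares a variable with at most $D\ge1$ others, and that $\mathrm e\,p(D+1)\le1$. Then repeatedly resampling the variables of an occurring bad event removes all bad events. The expected number of resamplings is at most the number of events.

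Here the variables are the accepted detours and the bad events are the clashes. By Lemma 6, we may take $p=1/(6\Delta)$ and $D=2\Delta-2$. Algorithm 1 therefore makes $O(N\Delta)$ draws in expectation. Each draw and each test takes polynomial time, as explained in Remark 2. Since $kM=O(\Delta\log^2\Delta)$, Lemma 4 gives the fuel bound. ■

**Remark 2** Exact real arithmetic is not needed. Compute the deviations with each $q_i$ replaced by a rational polynomial within $\eta/100$ of it in the $C^3$ norm. A rounded Taylor polynomial of degree polynomial in the input length suffices. Lemma 3(b), Lemma 3(c), and (8) survive with different constants. The deviations are then added to the true $q_i$, and the spare separation in Lemma 4 absorbs the error.

The $\theta_{ij}$ may be rounded down within a factor of two. They and all distance tests are computed by root isolation for univariate polynomials. After a stage is rescaled to unit length, condition 3 makes the integrands in (12) Lipschitz in time and in $e_i$, with constants polynomial in $M$. Quadrature therefore gives $P_i$ within $M/\tau_i$, which is sufficient.

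The distance tests define semialgebraic sets of polynomial complexity in at most eight random variables. Together with the Lipschitz bound, this shows that drawing the variables with polynomially many bits changes the estimates negligibly. ◇

**Remark 3** The same ratio can be obtained with separating planes. Put $r_{ij}=r_j-r_i$ for the trajectories (11). Start a new time step whenever some $r_{ij}$ has moved by $\eta/8$ times its norm at the previous node. Let $c_{ij}$ be its unit direction at that node. Throughout the step,

$$
c_{ij}^Tr_{ij}\ge(1-\eta/8)(1+\eta/4)\ge1.
$$

The number of steps is $O\big(1+\sum_{i<j}\int\|\dot r_{ij}\|/\|r_{ij}\|\,dt\big)$. This is polynomial in the input length, by Lemma 3(b) on dyadic shells and because the deviations have polynomial size and length.

In deep space, linear interpolation between the nodes preserves the plane constraints and does not increase the total velocity change. Thus one SOCP with these planes attains the bound of Theorem 3. Unlike the program in [1], it uses a nonuniform time grid and impulsive thrust. ◇

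## V. Conclusions

Collision avoidance alone makes minimum-fuel reconfiguration hard to approximate. Without a safety margin, even the factor $2^{N^c}$ is NP-hard. With any fixed margin, unbounded thrust, and bounded $\omega T$, the ratio $O(N\log^2N)$ is attainable. No smaller exponent of $N$ is attainable for all margins unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Better choices of separating planes therefore cannot give near-optimal fuel on all instances. They can give a ratio independent of $N$ when the congestion is bounded.

Several questions remain. The exact exponent for a given margin is not determined, and for large margins we know only that it lies between $1/2$ and $1$. The lower bounds use high relative speeds at the boundary times, so they say nothing about rest-to-rest maneuvers. No matching algorithm is given for total energy. The constants in Algorithm 1 have not been optimized, and its numerical performance has not been tested.
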